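\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Communication Limits of Confederated Learning in Every Dimension: A Secret-Sharing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confederated learning (CFL) trains a model on the data of many users who report to networked edge servers. Its main cost is the uplink traffic, which event triggering, compression and local training all aim to reduce. We determine the minimum traffic, up to logarithmic factors, for every number of users $n$, dimension $d$ and condition number $\kappa$. As in the existing analysis of event-triggered CFL, the local losses are smooth and only their average is assumed to be strongly convex. We prove that reaching accuracy $\epsilon\le(3n\kappa)^{-2}$ requires
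\[
\Omega\big(d\min\{(n+n^{3/4}\sqrt{\kappa})\ln(1/\epsilon),\ nd\}\big)
\]
uplink bits. Messages, triggering rules and local computation are unrestricted, and all other communication is free. The better of random user selection and a cutting-plane method attains the bound within a factor $O(\ln^2(1/\epsilon))$. Thus no triggering rule gains more than logarithmic factors in the worst case. The proof splits a random unitary matrix into noisy shares and shows that the information any protocol reveals about it is only an $O(1/n)$ fraction of the bits sent. The same argument gives a lower bound for convex--concave saddle-point problems.
\end{abstract}

\section{Introduction}
Federated learning fits a common model to data that remain on the users' devices. Since one server can handle only a limited number of devices, confederated learning (CFL) \cite{CFL} distributes the users among several connected servers. The bottleneck of such a system is the traffic from users to servers.

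Many techniques target this traffic, including random user selection, quantization \cite{QSGD}, local training \cite{ProxSkip} and lazy aggregation \cite{LAG}. Wang, Fang, Li and Eldar \cite{WFLE} proposed conditionally-triggered user selection (CTUS), in which a user uploads only when its gradient estimate has changed enough. They proved linear convergence for smooth local losses with a strongly convex sum, and they observed large savings over random selection in simulations. Their analysis does not quantify the total saving. The question behind it is how much the users must upload under the best possible rule.

Most lower bounds cannot answer this question, because they restrict the messages. They assume that the iterates lie in certain linear spans \cite{AS,HHY}, or that a user only answers oracle queries \cite{WS}. In particular, the rate $n+n^{3/4}\sqrt\kappa$ of \cite{SS,KX} is optimal for span-restricted gradient methods in high dimension under average smoothness \cite{ZG}. A triggered user is much stronger than an oracle. It can inspect its entire loss in every round, choose what to send, and convey information by remaining silent.

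Unrestricted protocols were first studied by Tsitsiklis and Luo \cite{TL}. For $n$ users with point-to-point links, bounds of order $nd$ times a logarithm of the accuracy are known \cite{AK,GLP}. Solving a linear system exactly requires $\Omega(d^2)$ bits \cite{VWW}, and regression with an additively shared matrix requires $\Omega(nd^2)$ bits over point-to-point links \cite{LLW}. None of these bounds describes how the cost grows with $\kappa$. Moreover, those containing the factor $n$ also charge for the downlink, which is free in CFL.

Here we prove a lower bound for unrestricted protocols that is tight, up to logarithms, in $n$, $d$ and $\kappa$ simultaneously. The required number of model-sized uploads is
\[
\widetilde\Theta\big(\min\{n+n^{3/4}\sqrt\kappa,\ nd\}\big).
\]
No relation between $n$ and $d$ is assumed, so the result covers systems with far more users than model parameters. The main step is a leakage inequality that supplies the factor $n$ even though every user hears every message. The hard local losses are nonconvex, as the assumptions of \cite{WFLE} permit. We do not determine the complexity when every local loss is convex.

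Section \ref{sec-2} defines the problem, and Section \ref{sec-3} reviews the methods that attain the bound. The hard instance appears in Section \ref{sec-4}. The main theorem is stated in Section \ref{sec-5} and proved in Section \ref{sec-6}. Section \ref{sec-7} applies it to event triggering and to saddle-point problems, and Section \ref{sec-8} concludes.

\section{Problem Formulation}\label{sec-2}
\subsection{CFL Framework}
A connected network of servers serves $n\ge2$ users in total. User $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the goal is to solve
\begin{equation}
\min_{x\in\mathbb R^d}\ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Following \cite{WFLE}, we count only user-to-server communication. The servers can therefore pool everything they receive and forward it to all users at no cost, and their topology plays no role.

\subsection{Function and Protocol Assumptions}
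Let $\mathbb B$ be the Euclidean unit ball, and fix a known constant $L>0$.

\begin{definition}[Instances]
The class $\mathcal F(n,d,\kappa)$ consists of the tuples $(f_1,\dots,f_n)$ with the following properties. Each $\nabla f_i$ is $L$-Lipschitz and satisfies $\|\nabla f_i(0)\|\le L$. The average $f$ is $\mu$-strongly convex with $\mu=L/\kappa$, and its minimizer $x^\star$ lies in $\mathbb B$.
\end{definition}

The value of $L$ is immaterial, since all losses can be rescaled together.

\begin{definition}[Protocols]
Let $\omega$ collect all public and private random choices. The \emph{transcript} $\tau$ records the content, sender and time of every upload. Whether and what user $i$ uploads is a measurable function of $f_i$, $\omega$ and the transcript so far. The output $\hat x$ is a function of $\omega$ and $\tau$.

The protocol has \emph{cost} $B$ if, for every $\omega$, at most $2^B$ transcripts can occur. It is \emph{$\epsilon$-accurate} if $\E\|\hat x-x^\star\|^2\le\epsilon^2$ on every instance in $\mathcal F(n,d,\kappa)$.
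\end{definition}

A protocol in which the servers request $B$ bits in total has cost $B$. Section \ref{sec-7} accounts for the timing of triggered uploads. We stop a protocol when its budget is exhausted, so the bound $2^B$ also holds on inputs outside the class. After a projection, we may assume $\hat x\in\mathbb B$.

We use only one structural fact. Fix $\omega$. A transcript occurs exactly when the behavior of each user is consistent with it, so there are $\{0,1\}$-valued functions $q_{\tau,i}$ such that
\begin{equation}\label{rect}
\mathbf 1\{\text{the transcript is }\tau\}=\prod_{i=1}^n q_{\tau,i}(f_i),
\qquad \sum_\tau\prod_{i=1}^n q_{\tau,i}(f_i)=1 .
\end{equation}
Throughout, $0<\epsilon\le(3n\kappa)^{-2}$ and $\ell\triangleq\ln(1/\epsilon)$.

\section{Overview of Random Selection and Cutting Planes}\label{sec-3}
Two known methods turn out to be nearly optimal. Neither uses a triggering rule.

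\subsection{Random Selection with Variance Reduction}
Let $\lambda=\max\{\mu,L/\sqrt n\}$. The accelerated proximal point method \cite{Cat} repeatedly computes
\begin{equation}\label{prox}
P(y)=\arg\min_{x\in\mathbb B}\ f(x)+\tfrac\lambda2\|x-y\|^2 .
\end{equation}
Each such problem is solved by SVRG \cite{SVRG}, as in \cite{SS}. At the start of an epoch, all users upload their gradients at an anchor $a\in\mathbb B$. Starting from $w=a$, the servers then repeatedly select a uniformly random user $i$ and set
\begin{equation}\label{svrg}
g=\nabla f_i(w)-\nabla f_i(a)+\nabla f(a)+\lambda(w-y),\qquad
w\leftarrow\operatorname{Proj}_{\mathbb B}(w-\gamma g).
\end{equation}
The last iterate becomes the next anchor.

\subsection{Cutting Planes with Full Participation}
The center-of-gravity method \cite{Bubeck} maintains a convex set, initially $\mathbb B$. In each round, all users upload their gradients at its centroid $x_j$. The set is then intersected with $\{x:\langle\nabla f(x_j),x-x_j\rangle\le0\}$.

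\subsection{Adapting Both Methods to Finite Precision}
\begin{proposition}\label{prop-upper}
With each uploaded gradient rounded to $O(d\ell)$ bits, the two methods can be made $\epsilon$-accurate with $O((n+n^{3/4}\sqrt\kappa)\ell^2)$ and $O(nd\ell)$ uploads, respectively.
\end{proposition}
\begin{proof}
Appendix \ref{app-upper} carries the rounding error through the standard analyses.
\end{proof}

\section{Proposed Hard Instance}\label{sec-4}
\subsection{Summary of Construction}
Let $m=\lfloor d/4\rfloor\ge1$ and $h=\lfloor n/2\rfloor$. We identify $\mathbb R^{4m}$ with the pairs $(u,v)\in\mathbb C^m\times\mathbb C^m$. Any remaining coordinate $z$ enters every loss as $z^2/2$. For a parameter $K\ge4$, put
\[
r=1-\frac1K,\qquad s=\frac{2\sqrt r}{1+r},\qquad
\beta=\frac12\Big(\frac{1-r}{1+r}\Big)^2,\qquad \alpha=\frac{\sqrt m}{7}.
\]

Let $U$ and $V$ be independent and Haar distributed on the unitary group $\mathbb U(m)$, and put $W=UV^H$. Regard $\mathcal E=\mathbb C^{m\times m}$ as a real Euclidean space with the Frobenius norm. Let $Z_1,\dots,Z_{2h}$ be independent standard Gaussian vectors in $\mathcal E$, independent of $(U,V)$.

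Divide the first $2h$ users into two groups of size $h$. Write $\sigma(i)\in\{1,2\}$ for the group of user $i$, and $\bar Z_1,\bar Z_2$ for the group averages of the $Z_i$. With $(U_1,U_2)=(U,V)$, user $i$ receives the share
\begin{equation}\label{share}
Y_i=\frac{\alpha}{\sqrt h}\,U_{\sigma(i)}+N_i,\qquad
N_i=\sqrt{\frac h{h-1}}\,\big(Z_i-\bar Z_{\sigma(i)}\big).
\end{equation}
If $h=1$ we take $N_i=0$, and if $n$ is odd we take $Y_n=0$. The local loss is
\begin{equation}\label{local}
f_i(u,v)=\tfrac12\big(\|u\|^2+\|v\|^2\big)-\frac{sn}{2\alpha\sqrt h}\re(u^HY_iv)-\beta\re(u_1).
\end{equation}
The noise cancels within each group, so
\[
f(u,v)=\tfrac12\big(\|u\|^2+\|v\|^2\big)-\tfrac s2\re\big(u^H(U+V)v\big)-\beta\re(u_1).
\]
This function is strongly convex with modulus at least $1-s=(1-\sqrt r)^2/(1+r)\ge1/(8K^2)$. Its minimizer satisfies $v^\star=\frac s2(U+V)^Hu^\star$ and
\[
\big((1+r^2)I-r(W+W^H)\big)u^\star=(1+r)^2\beta e_1 .
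\]
The expansion of the Poisson kernel gives
\begin{equation}\label{solution}
u^\star=\frac{1-r}{2(1+r)}\sum_{j\in\mathbb Z}r^{|j|}W^je_1 .
\end{equation}
In particular, $\|v^\star\|\le\|u^\star\|\le1/2$.

For $h\ge2$, each $N_i$ is a standard Gaussian vector. By Lemma \ref{lem-norm}, all shares satisfy $\|Y_i\|_\op\le9\sqrt m$ with probability at least $1-ne^{-8m}$. On this event, since $h\ge n/3$, the gradient of \eqref{local} is Lipschitz with constant at most $1+63n/(2\sqrt h)\le56\sqrt n$. Taking $L=56\sqrt n$, we see that the instance then belongs to $\mathcal F(n,d,\kappa)$ whenever
\begin{equation}\label{kappa}
448\sqrt n\,K^2\le\kappa .
\end{equation}
A user whose share has $\|Y_i\|_\op>9\sqrt m$ runs the protocol as if $Y_i=0$. The factors in \eqref{rect} thereby become functions $q_{\tau,i}(Y_i)$ defined on all of $\mathcal E$.

\subsection{Rationale Behind the Construction}
This subsection is informal. By \eqref{solution}, an accurate output must reproduce $W^ke_1$ for $k$ of order $K\ell$. Computing this vector takes $2k$ products with $U$ or $V^H$. Each product involves a whole group, because a single share has a signal-to-noise ratio of order $1/n$. This suggests a cost of order $nkd$.

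The proof makes no assumption that the protocol computes such products. It uses a combination of the $k\times k$ minors of $W$ that is correlated with $W^ke_1$. Because minors are alternating, predicting them requires information about $k$ independent directions, which amounts to $\Omega(kd)$ bits. A transcript of cost $B$, however, carries only $O(B/n)$ bits about $(U,V)$.

\subsection{Discussions}
Spreading a weak signal over all components was used for oracle lower bounds by Peng, Tang and Jia \cite{PTJ}. Testing a protocol against a function that is nearly uncorrelated with product sets is the generalized discrepancy method \cite{Sherstov}. Moment inequalities serve this purpose on the sphere in \cite{KR}, and they are transferred from Gaussian space to compact groups in \cite{EKLM}. We need a sharper inequality than the one valid for general polynomials of degree $k$, and we prove it for minors in Appendix \ref{app-second}.

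Our leakage inequality is related to the bounds of \cite{BGMNW,BHO} for distributed estimation. Those bounds concern independent observations and control information on average. Here the noise cancels exactly, and we need exponentially small tails. We obtain both from the Gaussian H\"older inequality \cite{CDP}, combined with a logarithmic Sobolev argument in the style of \cite{BG}.

\section{Complexity Results}\label{sec-5}
Define
\[
\mathcal B\triangleq d\,\min\big\{(n+n^{3/4}\sqrt\kappa)\,\ell,\ nd\big\}.
\]

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $d\ge1$, $\kappa\ge1$ and $0<\epsilon\le(3n\kappa)^{-2}$. Then the least cost $B^\star$ of an $\epsilon$-accurate protocol for $\mathcal F(n,d,\kappa)$ satisfies
\[
c\,\mathcal B\ \le\ B^\star\ \le\ C\,\mathcal B\,\ell^2 .
\]
The lower bound holds even if all local losses are quadratic.
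\end{theorem}

Ignoring logarithms, the theorem describes three regimes. For $\kappa\le\sqrt n$, the traffic amounts to one vector per user. For $\sqrt n\le\kappa\le\sqrt n\,d^2$, it amounts to $\sqrt\kappa/n^{1/4}$ vectors per user, and random selection is optimal. For larger $\kappa$, it amounts to $d$ vectors per user, and full participation is optimal. In the last regime, nothing does substantially better on quadratics than having every user upload its entire Hessian.

The requirement on the mean squared error is not essential. Suppose a protocol has error at most $\epsilon/4$ with probability $2/3$. Run it $O(\ell)$ times, and return an answer that is within $\epsilon/2$ of a majority of the answers (or $0$ if there is none). The result is $\epsilon$-accurate, so the original protocol has cost $\Omega(\mathcal B/\ell)$.

\section{Proof of Theorem \ref{thm}}\label{sec-6}
The upper bound follows from Proposition \ref{prop-upper}. The lower bound rests on three inequalities, which we state after some notation.

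For $1\le k\le m$, let $\Lambda^k(X)$ be the matrix of all $k\times k$ minors of $X$. It represents the action of $X$ on the exterior power $\Lambda^k\mathbb C^m$, so $\Lambda^k(XY)=\Lambda^k(X)\Lambda^k(Y)$. Define the linear map $J$ and the test vector $\Psi(W)\in\mathbb C^m$ by
\[
J(X)=\frac{\mathrm d}{\mathrm dt}\Lambda^k(I+tX)\Big|_{t=0},\qquad
\Psi_a(W)=\tr\big[\Lambda^k(W)J(e_1e_a^H)\big].
\]
For fixed $\omega$, let $\pi_\tau(U,V)$ be the probability of the transcript $\tau$ given $(U,V)$. The two groups have independent noise, so \eqref{rect} gives a factorization $\pi_\tau(U,V)=a_\tau(U)b_\tau(V)$ with $a_\tau,b_\tau\ge0$. We write $\|\cdot\|_t$ for the $L^t$ norm of a random variable.

Let $k\ge1$ and $p\ge2$ be integers, both at most $m/50$. For every protocol of cost $B$, every $\omega$ and $\tau$, and every $w\in\mathbb C^m$ with $\|w\|\le1$, we have
\begin{align}
&\big|\E[(u^\star)^H\Psi]\big|\ge\frac{r^k}{5K},\qquad\text{with}\quad\E\|\Psi\|^2\le k,\label{first}\\
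&\big|\E[\pi_\tau\,w^H\Psi]\big|\le4^{-k}\,\|\pi_\tau\|_1^{1-1/p}\,\|\pi_\tau\|_2^{1/p},\label{second}\\
&\sum_\tau\|\pi_\tau\|_2\le2^{3B/(2h)}.\label{third}
\end{align}
These are proved in Appendices \ref{app-first}, \ref{app-second} and \ref{app-third}. Inequality \eqref{third} is the leakage inequality. The trivial bound on its left side is $2^B$.

\subsection{Combining the Three Inequalities}
Fix an $\epsilon$-accurate protocol of cost $B$, and let $\hat u$ be the first block of its output. For fixed $\omega$, the vector $\hat u$ is determined by $\tau$. Sum \eqref{second} over $\tau$ and apply H\"older's inequality, using $\sum_\tau\|\pi_\tau\|_1=1$ and \eqref{third}. Averaging over $\omega$ gives
\[
|\E[\hat u^H\Psi]|\le4^{-k}\,2^{3B/(2hp)}.
\]
If \eqref{kappa} holds, then $\E\|\hat u-u^\star\|^2\le\epsilon^2+4ne^{-8m}$. The Cauchy--Schwarz inequality and \eqref{first} now yield
\begin{equation}\label{master}
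\frac{r^k}{5K}\le\sqrt k\,\epsilon+2\sqrt{kn}\,e^{-4m}+4^{-k}\,2^{3B/(2hp)} .
\end{equation}

\subsection{Determining $K$, $k$ and $p$}\label{sec-choice}
Set
\[
K=\min\Big\{m,\ \sqrt{\frac{\kappa}{448\sqrt n}}\Big\},\qquad
k=\Big\lfloor\min\Big\{\frac{K\ell}4,\ \frac m{50}\Big\}\Big\rfloor,\qquad
p=\Big\lfloor\frac m{50}\Big\rfloor .
\]
In this subsection, assume $m\ge\max\{2000,\ln n\}$ and $K\ge4$. Then \eqref{kappa} holds and $\epsilon\le(448K^2)^{-2}$.

\subsubsection{Bounding the first term in \eqref{master}}
We have $r^k\ge e^{-2k/K}\ge\sqrt\epsilon$. Since $\ell\le4\epsilon^{-1/4}$, we also have $k\epsilon\le K\epsilon^{3/4}\le1/(400K^2)$. Hence $\sqrt k\,\epsilon\le r^k/(20K)$.

\subsubsection{Bounding the second term in \eqref{master}}
Using $n\le e^m$, $r\ge1/2$ and $k,K\le m$, we get
\[
2\sqrt{kn}\,e^{-4m}\le2\sqrt m\,e^{-7m/2}\le\frac{2^{-m}}{20m}\le\frac{r^k}{20K}.
\]

\subsubsection{Solving for $B$}
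The last term of \eqref{master} is therefore at least $2^{-k}/(10K)$, which means $3B/(2hp)\ge k-\log_2(10K)$. Both $K\ell/4\ge2\ln(448K^2)$ and $m/50$ are at least $1+2\log_2(10K)$. Thus $k\ge2\log_2(10K)$, and
\begin{equation}\label{mainbound}
B\ge\frac{hpk}3=\Omega\big(d\min\{n^{3/4}\sqrt\kappa\,\ell,\ nd\}\big).
\end{equation}

\subsection{Covering the Remaining Parameters}\label{sec-rest}
We add a standard entropy bound, in the spirit of \cite{AK}. Let $f_i(x)=\frac L2\|x-z_i\|^2$, where the $z_i$ are independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. These instances lie in the class for all $\kappa\ge1$.

By \eqref{rect}, the $z_i$ remain independent given $(\tau,\omega)$. The vector $n\hat x-\sum_{j\ne i}z_j$ estimates $z_i$ with mean squared error at most $n^2\epsilon^2$. So the differential entropy of $z_i$ given $(\tau,\omega)$ is at most $\frac d2\ln(2\pi en^2\epsilon^2/d)$, whereas its unconditional entropy is $d\ln(2/\sqrt d)$. Consequently
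\begin{equation}\label{meanbound}
B\ln2\ge I(z_1,\dots,z_n;\tau\mid\omega)\ge nd\ln\frac1{3n\epsilon}\ge\frac{nd\ell}2 .
\end{equation}

If $m<\max\{2000,\ln n\}$, then $d=O(\ell)$, and \eqref{meanbound} gives $B=\Omega(nd^2)$. If $m\ge2000$ and $K<4$, then $n^{3/4}\sqrt\kappa=O(n)$, and \eqref{meanbound} again suffices. In all other cases, \eqref{mainbound} and \eqref{meanbound} together give $B=\Omega(\mathcal B)$. This proves Theorem \ref{thm}. \hfill$\square$

\section{A Further Analysis of Triggering and Convexity}\label{sec-7}
We first express the theorem in terms of the number of triggered uploads.

\begin{proposition}
Suppose an $\epsilon$-accurate protocol runs for at most $T$ rounds and makes at most $Q$ uploads of $b$ bits each, with silence being free. Then
\[
Q\ge\frac{c\,\mathcal B}{b+\log_2(2nT)} .
\]
In particular, if $b+\log_2T=O(d\ell)$, then $Q=\Omega(\min\{n+n^{3/4}\sqrt\kappa,\ nd/\ell\})$.
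\end{proposition}
\begin{proof}
A transcript is a list of at most $Q$ triples, each consisting of a round, a sender and a packet. There are at most $(1+nT2^b)^Q$ such lists, and Theorem \ref{thm} applies.
\end{proof}

This covers finite-precision implementations of CTUS and of any other triggering rule, even with exponentially many rounds. The savings observed in \cite{WFLE} therefore cannot become a polynomial worst-case advantage over the methods of Section \ref{sec-3} without further assumptions.

Convexity of each $f_i$ is one such assumption, and \eqref{local} violates it. For saddle-point problems, the corresponding assumption does not remove the lower bound. Let $d$ be even, and consider losses $f_i(u,v)$ on $\mathbb R^{d/2}\times\mathbb R^{d/2}$. Suppose that each $f_i$ is $(L/\kappa)$-strongly convex in $u$ and $(L/\kappa)$-strongly concave in $v$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le L$. Let $x^\star\in\mathbb B$ be the saddle point of the average.

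\begin{proposition}
If $\epsilon\le(3n\kappa)^{-4}$, every $\epsilon$-accurate protocol for this class has cost
\[
\Omega\big(d\min\{(n+\sqrt n\,\kappa)\ell,\ nd\}\big).
\]
\end{proposition}
\begin{proof}
Keep the shares \eqref{share}, put $\mu_0=(1-r)/\sqrt r\in[1/K,1]$, and let
\[
f_i(u,v)=\frac{\mu_0}2\big(\|u\|^2-\|v\|^2-\re(u_1)\big)\pm\frac n{\alpha\sqrt h}\re(u^HY_iv).
\]
The sign is positive in the first group and negative in the second. Unused coordinates enter only the squared norms. The saddle point satisfies $\mu_0v^\star=(U-V)^Hu^\star$ and
\[
\big((\mu_0^2+2)I-W-W^H\big)u^\star=\tfrac12\mu_0^2e_1 .
\]
Since $\mu_0^2+2=(1+r^2)/r$, the vector $u^\star$ is again given by \eqref{solution}. Strong monotonicity gives $\|x^\star\|\le1/2$.

When $\|Y_i\|_\op\le9\sqrt m$, the gradient of $f_i$ is $111\sqrt n$-Lipschitz. We may therefore take $K=\min\{m,\kappa/(111\sqrt n)\}$. Then $\epsilon\le(448K^2)^{-2}$, and the argument of Section \ref{sec-choice} gives $B\ge hpk/3$. Section \ref{sec-rest} applies with $f_i=\frac L2(\|u-z_i\|^2-\|v\|^2)$.
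\end{proof}

Up to logarithms, this is $d$ times the number of gradients used by the better of accelerated variance reduction \cite{PB} and cutting planes \cite{JLSW}.

\section{Conclusion}\label{sec-8}
For smooth local losses with a strongly convex average, the uplink cost of high-accuracy CFL is $d\min\{n+n^{3/4}\sqrt\kappa,\,nd\}$ bits, up to logarithmic factors. This holds for all numbers of users, dimensions and condition numbers, with no restriction on the protocol. The remaining factor $\ell^2$ is not resolved here, and neither is the case in which every local loss is convex.

\appendices

\section{Preliminary Results}
\begin{lemma}[Gaussian H\"older inequality {\cite[Theorem 1]{CDP}}]\label{lem-holder}
Let $X_1,\dots,X_l$ be centered and jointly Gaussian. Suppose each has covariance $aI$ with $a>0$, and the joint covariance is at most $bI$. Then, for measurable $g_i$ with values in $[0,1]$,
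\[
\E\prod_ig_i(X_i)\le\prod_i\big(\E\,g_i(X_i)^{b/a}\big)^{a/b}\le\prod_i\big(\E\,g_i(X_i)\big)^{a/b}.
\]
\end{lemma}

\begin{lemma}[Logarithmic Sobolev inequality \cite{MM}, tensorized]\label{lem-lsi}
Equip $\mathbb U(m)^2$ with Haar measure and the metric induced by the Frobenius norm. Every smooth $g>0$ with $\E g^2=1$ satisfies $\E[g^2\ln g^2]\le\frac{12}m\E\|\nabla g\|^2$.
\end{lemma}

\begin{lemma}[Characters of $\mathbb U(m)$; see \cite{DE}]\label{lem-char}
For $1\le k\le m$, the representation $\Lambda^k$ of $\mathbb U(m)$ is irreducible, of dimension $D=\binom mk$. If $W$ is Haar distributed, then $\E|\tr[M\Lambda^k(W)]|^2=\|M\|_F^2/D$ for every $D\times D$ matrix $M$. Moreover, for $j\in\mathbb Z$,
\[
c_j\triangleq\E\big[\overline{\tr(W^j)}\,\tr\Lambda^k(W)\big]=(-1)^{k-1}\mathbf 1\{j=k\}.
\]
\end{lemma}
The case $j=k$ is the Frobenius character formula. The case $j\ne k$ follows by multiplying $W$ by a phase.

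\begin{lemma}\label{lem-norm}
A standard Gaussian $Z\in\mathcal E$ satisfies $\mathbb P\{\|Z\|_\op>8\sqrt m\}\le e^{-8m}$.
\end{lemma}
\begin{proof}
The real and imaginary parts each have expected operator norm at most $2\sqrt m$ \cite{DS}. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|_\op$ gives the claim.
\end{proof}

\section{Proof of Proposition \ref{prop-upper}}\label{app-upper}
All gradients are evaluated in $\mathbb B$, where their norms are at most $2L$. Rounding to a net gives error at most $\zeta$ with $O(d\ln(2+L/\zeta))$ bits.

\emph{Part I: random selection.} Fix $y$. Put $w^\circ=P(y)$, $g^\circ=\nabla f(w^\circ)+\lambda(w^\circ-y)$, $\rho=\|w-w^\circ\|$ and $\rho_0=\|a-w^\circ\|$. With rounded gradients, the vector $g$ in \eqref{svrg} satisfies
\[
\|g-g^\circ\|\le2L\rho+2L\rho_0+3\zeta,\qquad
\E_i\langle g-g^\circ,w-w^\circ\rangle\ge\lambda\rho^2-\zeta\rho\ge\frac{\lambda\rho^2}2-\frac{\zeta^2}{2\lambda}.
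\]
Also $w^\circ=\operatorname{Proj}_{\mathbb B}(w^\circ-\gamma g^\circ)$. With $\gamma=\lambda/(96L^2)$, the next distance $\rho_+$ therefore obeys
\[
\E_i\rho_+^2\le\big(1-\tfrac78\gamma\lambda\big)\rho^2+\gamma\lambda\big(\rho_0^2/8+2\zeta^2/\lambda^2\big).
\]
An epoch of $\lceil2/(\gamma\lambda)\rceil=O(n)$ steps ends with $\E\rho^2\le\rho_0^2/2+3\zeta^2/\lambda^2$. If $\zeta=\lambda\delta/4$, then $O(\ln(2/\delta))$ epochs compute $P(y)$ with root mean squared error at most $\delta$.

The optimal value of \eqref{prox}, as a function of $y$, is $\lambda$-smooth and $\mu/2$-strongly convex. Its minimizer is $x^\star$, and its gradient is $\lambda(y-P(y))$. Apply Nesterov's method to it, starting from $0$, with gradient errors $\eta_j$. By \cite[Proposition 4]{SRB},
\[
\|x_t-x^\star\|\le2\sqrt{\lambda/\mu}\,\Big(1-\sqrt{\mu/(2\lambda)}\Big)^{t/2}+\frac4\mu\sum_{j\le t}\|\eta_j\| .
\]
So $t=O(\sqrt{\lambda/\mu}\,\ell)$ and $\delta=\epsilon/(8t\kappa)$ suffice. Finally, $\ln(1/\delta)$ and $\ln(L/\zeta)$ are $O(\ell)$, and $n\sqrt{\lambda/\mu}\le n+n^{3/4}\sqrt\kappa$.

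\emph{Part II: cutting planes.} Put $\Delta=\mu^2\epsilon^2/(64L)$ and $\zeta=\Delta/2$. Stop when the rounded average gradient has norm at most $\mu\epsilon/2$. At that point $\|x_j-x^\star\|\le\epsilon$.

Before stopping, $\|\nabla f(x_j)\|\ge\mu\epsilon/4$, so $f(x_j)-f(x^\star)\ge2\Delta$. Every $x\in\mathbb B$ with $f(x)-f(x^\star)\le\Delta$ then satisfies $\langle\nabla f(x_j),x-x_j\rangle\le-\Delta$ and survives the rounded cut. These points contain a ball of radius $\epsilon/(12\kappa)$. By Gr\"unbaum's inequality, each cut multiplies the volume by at most $1-1/e$ \cite{Bubeck}. The method thus stops within $O(d\ell)$ rounds. \hfill$\square$

\section{Proving the First Inequality, \eqref{first}}\label{app-first}
\begin{lemma}
Let $\nu=k(m-k+1)/m$. Then $\E\|\Psi\|^2=\nu$, and $\E[(W^je_1)^H\Psi]=c_j\nu/k$ for all $j\in\mathbb Z$.
\end{lemma}
\begin{proof}
The operator $J(e_1e_a^H)$ replaces $e_a$ by $e_1$ in each basis wedge that contains $e_a$, and it annihilates the other basis wedges. Hence
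\[
\frac1D\sum_{a=1}^m\|J(e_1e_a^H)\|_F^2=\frac1D\Big[\binom{m-1}{k-1}+(m-1)\binom{m-2}{k-1}\Big]=\nu .
\]
Lemma \ref{lem-char} now gives $\E\|\Psi\|^2=\nu$.

Since $\E\Lambda^k(W)=0$, the second claim holds for $j=0$. Let $j\neq0$. Schur's lemma and the invariance of Haar measure give, for every unitary $O$,
\[
\E\big[\overline{\tr((WO)^j)}\,\Lambda^k(W)\big]=\frac{c_j}D\,\Lambda^k(O)^H .
\]
Put $O=e^{tX}$ with $X$ skew-Hermitian, and differentiate at $t=0$:
\[
j\,\E\big[\overline{\tr(W^jX)}\,\Lambda^k(W)\big]=\frac{c_j}D\,J(X)^H .
\]
Both sides are conjugate-linear in $X$, so the identity holds for all complex $X$. Take $X=e_1e_a^H$, multiply by $J(X)$, take the trace and sum over $a$. This gives $j\,\E[(W^je_1)^H\Psi]=c_j\nu$. The claim follows because $c_j=0$ for $j\ne k$.
\end{proof}

By \eqref{solution} and $k\le m/50$,
\[
|\E[(u^\star)^H\Psi]|=\frac{1-r}{2(1+r)}\,r^k\,\frac{m-k+1}m\ge\frac{r^k}{5K}.
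\]
Together with $\nu\le k$, this proves \eqref{first}.

\section{Proving the Second Inequality, \eqref{second}}\label{app-second}
\begin{lemma}\label{lem-moment}
For integers $1\le k\le m$ and $p\ge2$, and every $D\times D$ matrix $M$,
\[
\big\|\tr[M\Lambda^k(U)]\big\|_{2p}\le\Big(\frac{6(p+k)}m\Big)^{k/2}\|M\|_F .
\]
\end{lemma}
\begin{proof}
Write $F(G)=\tr[M\Lambda^k(G)]$. We prove a pointwise estimate on its derivatives, deduce a Gaussian moment bound, and then pass to Haar measure.

\emph{Part I.} Let $T_j(G)$ be the tensor of all holomorphic derivatives $\partial_{a_1b_1}\cdots\partial_{a_jb_j}F(G)$, and put $\phi_j=\|T_j\|^2$. Then $\phi_0=|F|^2$ and $\phi_k=(k!)^2\|M\|_F^2$. Since $F$ is a combination of minors, $T_j$ is antisymmetric in $a_1,\dots,a_j$ when $b_1,\dots,b_j$ are fixed.

For $j<k$, put $X_{ab}=\partial_{ab}\phi_j=\langle T_j,\partial_{ab}T_j\rangle$. We claim that
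\begin{equation}\label{pauli}
\|X\|_F^2\le\frac{\phi_j\phi_{j+1}}{j+1}.
\end{equation}
Let $\mathcal A$ be the orthogonal projection that antisymmetrizes the $j+1$ row indices. For a vector $z$ and an antisymmetric tensor $S$ of order $j$,
\[
\|\mathcal A(z\otimes S)\|^2=\frac{\|z\|^2\|S\|^2-j\|\iota_zS\|^2}{j+1}\le\frac{\|z\|^2\|S\|^2}{j+1},
\]
where $\iota_z$ contracts the first index with $\bar z$. Applying this for each choice of column indices gives $\|\mathcal A(X\otimes T_j)\|^2\le\|X\|_F^2\,\phi_j/(j+1)$. Moreover,
\[
\|X\|_F^2=\langle X\otimes T_j,T_{j+1}\rangle=\langle\mathcal A(X\otimes T_j),T_{j+1}\rangle .
\]
The Cauchy--Schwarz inequality proves \eqref{pauli}.

\emph{Part II.} Let $G$ have independent circular complex Gaussian entries of unit variance. The polynomial $\phi_j^p$ is homogeneous of degree $p(k-j)$ in $G$ when $\bar G$ is held fixed. Euler's identity, Gaussian integration by parts and \eqref{pauli} give
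\begin{align*}
p(k-j)\,\E\phi_j^p&=\E\sum_{a,b}\partial_{ab}\bar\partial_{ab}\,\phi_j^p
=p\,\E\big[\phi_j^{p-1}\phi_{j+1}+(p-1)\phi_j^{p-2}\|X\|_F^2\big]\\
&\le p\,\frac{p+j}{j+1}\,\E\big[\phi_j^{p-1}\phi_{j+1}\big].
\end{align*}
By H\"older's inequality, $\|\phi_j\|_p\le\frac{p+j}{(j+1)(k-j)}\|\phi_{j+1}\|_p$. Iterating over $j=0,\dots,k-1$ yields
\begin{equation}\label{gaussmoment}
\|F(G)\|_{2p}^2\le p(p+1)\cdots(p+k-1)\,\|M\|_F^2\le(p+k)^k\|M\|_F^2 .
\end{equation}

\emph{Part III.} In the polar decomposition $G=UA$, the factor $U$ is Haar distributed and independent of $A$. The law of $A$ is invariant under unitary conjugation, so Schur's lemma gives $\E\Lambda^k(A)=\theta I$ for a scalar $\theta$. By the inequalities of Maclaurin and Jensen,
\[
\theta=\frac{\E\tr\Lambda^k(A)}D\ge\E|\det G|^{k/m}\ge\exp\Big(\frac k{2m}\E\ln|\det G|^2\Big).
\]
The variable $|\det G|^2$ is a product of independent Gamma variables of shapes $1,\dots,m$. The one of shape $j$ has expected logarithm at least $\ln(j/2)$. Hence $\E\ln|\det G|^2\ge\ln(m!/2^m)\ge m\ln(m/6)$, and $\theta\ge(m/6)^{k/2}$.

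Finally, $\E[F(G)\mid U]=\theta F(U)$. Conditional Jensen and \eqref{gaussmoment} complete the proof.
\end{proof}

For a bounded $a\ge0$ on $\mathbb U(m)$, put $\hat a=\E[a(U)\Lambda^k(U)]$. Then $\|\hat a\|_F^2=\E\big[a(U)\tr[\hat a^H\Lambda^k(U)]\big]$. Apply H\"older's inequality and Lemma \ref{lem-moment}, noting that $6(p+k)/m\le1/4$. This gives
\[
\|\hat a\|_F\le2^{-k}\|a\|_{2p/(2p-1)}\le2^{-k}\|a\|_1^{1-1/p}\|a\|_2^{1/p}.
\]
The operator $J(e_1w^H)$ is contraction with $w$ followed by the wedge product with $e_1$, so its norm is at most $\|w\|\le1$. Therefore
\[
|\E[\pi_\tau\,w^H\Psi]|=\big|\tr[\hat a_\tau\hat b_\tau^HJ(e_1w^H)]\big|\le\|\hat a_\tau\|_F\|\hat b_\tau\|_F .
\]
Since $\|\pi_\tau\|_t=\|a_\tau\|_t\|b_\tau\|_t$, inequality \eqref{second} follows.

\section{Proving the Third Inequality, \eqref{third}}\label{app-third}
\begin{lemma}
Let $\tau$ range over at most $2^B$ values, and let the measurable functions $q_{\tau,i}:\mathcal E\to[0,1]$ satisfy $\sum_\tau\prod_{i=1}^{2h}q_{\tau,i}(y_i)=1$ for all $y_1,\dots,y_{2h}$. For the shares \eqref{share}, put $\pi_\tau=\E[\prod_iq_{\tau,i}(Y_i)\mid U,V]$. Then $\sum_\tau\|\pi_\tau\|_2\le2^{3B/(2h)}$.
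\end{lemma}

If $n$ is odd, the last user has a fixed input, and we discard the transcripts inconsistent with it. The lemma then gives \eqref{third} for every $n$.

\begin{proof}
For $h=1$, the claim follows from $\pi_\tau\le1$. Let $h\ge2$. We first compare with independent shares, then bound an exponential moment of their score function, and finally integrate over $(U,V)$.

\emph{Part I.} For $\Theta=(\Theta_1,\Theta_2)\in\mathcal E^2$, define
\[
R_\tau(\Theta)=\E\prod_{i=1}^{2h}q_{\tau,i}\big(\Theta_{\sigma(i)}/\sqrt h+Z_i\big).
\]
Each $N_i$ has covariance $I$, and the joint covariance of the $N_i$ is $h/(h-1)$ times an orthogonal projection. Lemma \ref{lem-holder} gives
\begin{equation}\label{dominate}
\pi_\tau(U,V)\le R_\tau(\alpha U,\alpha V)^{1-1/h}.
\end{equation}
Each $R_\tau$ is either identically zero, or smooth and positive. By \eqref{dominate}, we may ignore the first case.

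\emph{Part II.} We show that, for every $\Theta$,
\begin{equation}\label{score}
\sum_\tau R_\tau(\Theta)\exp\big(\tfrac18\|\nabla\ln R_\tau(\Theta)\|^2\big)\le2^{B/(2h)} .
\end{equation}
Let $S$ and $S'$ be independent $\mathcal N(0,\frac12I)$ vectors in $\mathcal E^2$, independent of the $Z_i$. For $\Xi\in\mathcal E^2$, define
\[
H_\tau(\Xi)=\E\prod_iq_{\tau,i}\big(\Xi_{\sigma(i)}/\sqrt h+Z_i-\bar Z_{\sigma(i)}\big),\qquad
\widetilde R_\tau(\Xi)=\E H_\tau(\Xi+S).
\]
The vector $(S+S')/\sqrt h$ has the law of $(\bar Z_1,\bar Z_2)$, which is independent of the differences $Z_i-\bar Z_{\sigma(i)}$. Hence $R_\tau(\Theta)=\E\widetilde R_\tau(\Theta+S')$.

Fix $\Xi$, and write $H=H_\tau(\Xi+S)$. Differentiating the Gaussian density shows that
\[
\xi\triangleq\E[SH]/\E H=\tfrac12\nabla\ln\widetilde R_\tau(\Xi).
\]
Jensen's inequality under the density $H/\E H$, followed by the Cauchy--Schwarz inequality, gives
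\[
(\E H)\,e^{\|\xi\|^2}\le\E\big[He^{\langle\xi,S\rangle}\big]\le(\E H^2)^{1/2}e^{\|\xi\|^2/2}.
\]
That is,
\begin{equation}\label{score2}
\widetilde R_\tau(\Xi)\exp\big(\tfrac18\|\nabla\ln\widetilde R_\tau(\Xi)\|^2\big)\le(\E H^2)^{1/2}.
\end{equation}

Introduce independent copies $Z_i'$ of the $Z_i$. Then $\E H^2$ is the expectation of a product of $4h$ functions, one for each of the Gaussian vectors
\[
S_{\sigma(i)}/\sqrt h+Z_i-\bar Z_{\sigma(i)},\qquad S_{\sigma(i)}/\sqrt h+Z_i'-\bar Z'_{\sigma(i)} .
\]
Different groups and different real coordinates are independent. For one group and one coordinate, the covariance matrix is
\[
\frac1{2h}\mathbf 1_{2h}\mathbf 1_{2h}^T+\operatorname{diag}\Big(I_h-\frac1h\mathbf 1_h\mathbf 1_h^T,\ I_h-\frac1h\mathbf 1_h\mathbf 1_h^T\Big).
\]
This is an orthogonal projection with diagonal entries $1-1/(2h)$. Lemma \ref{lem-holder} therefore gives $(\E H^2)^{1/2}\le\chi_\tau^{1-1/(2h)}$, where
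\[
\chi_\tau=\E\prod_iq_{\tau,i}\Big(\Xi_{\sigma(i)}/\sqrt h+\sqrt{1-1/(2h)}\,Z_i\Big).
\]
Since $\sum_\tau\chi_\tau=1$, concavity gives $\sum_\tau\chi_\tau^{1-1/(2h)}\le2^{B/(2h)}$. Summing \eqref{score2} thus proves \eqref{score} with $\widetilde R_\tau$ in place of $R_\tau$.

The function $(a,z)\mapsto a\exp(\|z\|^2/(8a^2))$ is convex for $a>0$, being the perspective of a convex function. Also $(R_\tau,\nabla R_\tau)(\Theta)=\E(\widetilde R_\tau,\nabla\widetilde R_\tau)(\Theta+S')$. Jensen's inequality now gives \eqref{score}.

\emph{Part III.} Let $g>0$ be smooth on $\mathbb U(m)^2$ with $\E g^2=1$. Jensen's inequality under the density $g^2$, followed by Lemma \ref{lem-lsi}, gives
\[
\ln\E\Big[g\exp\Big(\frac6m\|\nabla\ln g\|^2\Big)\Big]\ge-\frac12\E[g^2\ln g^2]+\frac6m\E\|\nabla g\|^2\ge0 .
\]
By homogeneity, $\|g\|_2\le\E[g\exp(\frac6m\|\nabla\ln g\|^2)]$ for every smooth $g>0$.

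Apply this to $g_\tau(U,V)=R_\tau(\alpha U,\alpha V)$. The gradient along the group is a projection of the Euclidean gradient, and $6\alpha^2/m=6/49\le1/8$. So \eqref{score} yields $\sum_\tau\|g_\tau\|_2\le2^{B/(2h)}$. Finally, \eqref{dominate} and the inequalities of Jensen and H\"older give
\[
\sum_\tau\|\pi_\tau\|_2\le\sum_\tau\|g_\tau\|_2^{1-1/h}\le2^{B/h}\Big(\sum_\tau\|g_\tau\|_2\Big)^{1-1/h}\le2^{3B/(2h)} .\qedhere
\]
\end{proof}

\end{document}
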